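# The Range Query Error of (k, δ)-Anonymity in Moving Objects Databases

Claude

*Autonomous unpublished manuscript*

**Abstract—** Abul, Bonchi and Nanni introduced (k, δ)-anonymity and assessed their algorithm with two counting queries, *possibly sometime inside* and *definitely always inside*. The second was answered much less accurately. We study how accurate any anonymization method can be. We consider n planar trajectories with m common sampling times, circular query regions, and time windows that start and end at sampling times. Releases use the same sampling times and are otherwise arbitrary.

For m ≥ 4, 2 ≤ k ≤ n/4 and every δ ≥ 0, we prove that the optimal worst-case additive error for *definitely always inside* is

min{ m^{1/2} n^{1/4} k^{3/4}, (nk)^{1/2} }

up to a polylogarithmic factor. The lower bound has no logarithmic loss, and it allows translation, suppression, synthetic trajectories and overlapping anonymity sets. The upper bound only needs exact copies of original trajectories.

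We also separate the two queries in both directions. On a one-way road the first can always be answered with error below 2k, while the second can require error Ω(√(nk)) once m reaches order √(n/k). In the plane the first can require error Ω(√(nk)) already when m has order (n/k)^{1/3}, where the second is polynomially easier.

## I. INTRODUCTION

An anonymized collection of trajectories is useful to the extent that it gives the same answers as the original. Consider a road authority that publishes the traces of vehicles on a motorway. An analyst may ask how many vehicles touched a certain stretch between eight and nine o'clock, or how many stayed on it for the whole hour. Both counts change when vehicles are made to travel in groups of k, and the publisher would like to know how much of that change is avoidable.

Under (k, δ)-anonymity [1], each published trajectory must belong to a group of k that stay within distance δ of one another. The experiments of [1] report relative errors mostly below 10% for the first kind of count, but only below 60% for the second. The authors attribute the difference to the selectivity of the second query and to their use of space translation.

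Experiments cannot tell whether such errors come from the algorithm or from the anonymity requirement. In this paper we answer this question in the worst case, measuring the largest additive error over all queries.

## II. RELATED WORK AND OUR CONTRIBUTION

The two queries come from the uncertainty model of Trajcevski et al. [2]. Many trajectory anonymization methods have followed [1], among them [3] and [4]; see the survey [5]. To our knowledge, their accuracy on these queries has only been evaluated empirically. Trujillo-Rasua and Domingo-Ferrer [6] showed that (k, δ)-anonymity with δ > 0 is weaker than k-anonymity. Our lower bounds hold for the weaker notion, and our upper bounds achieve the stronger one.

For static points, the problem belongs to discrepancy theory. Put N = ⌊n/k⌋. The method of Alexander [7] and the results of Matoušek, Welzl and Wernisch [8] give error kN^{1/4} for disks, up to logarithmic factors. Muthukrishnan and Nikolov [9] used discrepancy to determine the error of differentially private halfspace counting.

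For trajectories, the closest work is by Matheny, Xie and Phillips [10]. They bound the VC dimension of intersection queries without time windows by O(log m). Their counting argument extends to our queries, and shows that copying a random sample gives error O(k√(N log m)). These tools leave the exponent of N anywhere between 1/4 and 1/2.

For Boolean tables, Liberty et al. [11] showed by encoding arguments that sampling is an essentially optimal summary of conjunction counts. Our construction also embeds conjunctions, but a comparison of description lengths is too weak here. All pairwise counts on m columns fit in O(m² log n) bits, far fewer than the mN bits of a released table when m is small. We instead use the queries to force released rows to be close to codewords. This idea comes from Ullman and Vadhan [12], who used it to prove computational hardness for private synthetic data.

Our main contribution is to determine the dependence on n, k and m together (Theorem 1). The lower bound, in Section IV, combines a linearity test carried out by time windows with Alexander's method. The upper bound, in Section V, uses the standard techniques of chaining and partial coloring. Its new ingredient is a bound on crossings among the farthest-point Voronoi diagrams of all time windows. Funke and Weitbrecht [13] studied the Delaunay triangles of all windows of one sequence, whereas we need to control how the diagrams of two sequences overlap. Section VI compares the two queries.

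## III. PROBLEM DEFINITION

A *trajectory* τ is a sequence τ[1], …, τ[m] of points in the plane, interpolated linearly in time. A *database* is a finite multiset of trajectories.

*Definition 1 (Release):* An *anonymity set* consists of at least k trajectories whose pairwise distances are at most δ at all times [1]. A *release* is a database D′, on the times 1, …, m, in which every trajectory belongs to an anonymity set contained in D′.

A release may have any size, and its trajectories need not resemble the original ones.

*Definition 2 (Range Queries):* A query consists of a closed disk R and a window [a, b], with integers 1 ≤ a ≤ b ≤ m.

- Q₁ counts the trajectories that meet R at some real time in [a, b]. Here R has radius at least δ.
- Q₂ counts the trajectories that stay in R throughout [a, b].

These are the *possibly sometime inside* and *definitely always inside* queries of [1], with δ added to or subtracted from the radius. By convexity, Q₂ only depends on the positions at sampling times.

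*Problem 1 (Optimal Error):* Let errᵢ(D, D′) be the maximum of |Qᵢ(D) − Qᵢ(D′)| over all queries. Determine

Eᵢ = max_D min_{D′} errᵢ(D, D′),

where D ranges over databases of n trajectories and D′ over releases.

In the three theorems we assume m ≥ 4, 2 ≤ k ≤ n/4 and δ ≥ 0, and we write N = ⌊n/k⌋. All constants are absolute.

**Theorem 1 (Optimal Error for Q₂):** Let F = k·min{m^{1/2}N^{1/4}, N^{1/2}}. Then

cF ≤ E₂ ≤ CF log^{9/2}(mN).

The upper bound is attained by a release of exactly n trajectories, each of which is an original trajectory and occurs at least k times.

Call a database *one-way* if all its objects move on a common line with nondecreasing coordinate.

**Theorem 2 (One-way Roads):** Every one-way database has a release with err₁ < 2k. If m ≥ C√N, there is a one-way database all of whose releases have err₂ ≥ c√(nk). For δ > 0, every step in this database has length Θ(δ).

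**Theorem 3 (Q₁ in the Plane):** If m ≥ CN^{1/3}, then E₁ ≥ c√(nk).

## IV. LIMITS OF TRAJECTORY ANONYMIZATION

In this section we prove the lower bound of Theorem 1. Fix a database D and a release D′ with error E. We may assume E ≤ n/5, since otherwise all our lower bounds hold. We write x ≈ x′ for |x − x′| = O(E), and D{·} for the number of members of D with a given property.

### A. Removing the Uncertainty

Call a query *stable* if its radius is at least 3δ and its answer on D is unchanged when the radius is increased or decreased by 2δ. The next lemma applies to either kind of query.

**Lemma 1 (Representatives):** There is a nonnegative measure μ on at most 3N/2 trajectories that answers every stable query within E. Its total mass is within E of n.

PROOF. A very large disk shows that |D′| is within E of n. Take a maximal family of disjoint anonymity sets in D′, and one representative from each. Since N ≥ 4, their number is at most (6/5)(N + 1) ≤ 3N/2.

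Every trajectory of D′ lies in an anonymity set that meets a set of the family. It is therefore within 2δ of one representative at all times. Move its unit mass there. The resulting answer for radius r lies between the answers of D′ for radii r − 2δ and r + 2δ. For a stable query, both are within E of the true answer. □

We call the trajectories supporting μ *atoms*.

### B. Forcing Codewords

Let ξ = (ξ₁, …, ξ_ℓ) ∈ (F₂^d)^ℓ. We use ℓ = 4 here and ℓ = 6 in Section VI. An *elementary parity* is a function φ_{i,α}(ξ) = ⟨α, ξᵢ⟩ with values in {0, 1}.

Let 𝓕 consist of the constant 1 and all functions φφ′ and φ ⊕ φ′, where φ and φ′ are elementary parities. Equal functions are identified. Then 𝓕 contains the elementary parities, and |𝓕| = O(4^d).

**Lemma 2 (Decoding):** Suppose every member of D carries a vector ξ and every atom carries bits (y_f)_{f∈𝓕}. Suppose also that

μ{y_f = y_{f′} = 1} ≈ D{f = f′ = 1} for all f, f′ ∈ 𝓕.

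Then a vector ξ can be assigned to each atom so that μ{y_f ≠ f(ξ)} ≈ 0 for every f of the form φ ⊕ φ′.

PROOF. The nonnegative integer

(y_φ + y_{φ′} − 2y_{φφ′} − y_{φ⊕φ′})²

is a bounded combination of products of two bits. The corresponding expression vanishes on every member of D, so its μ-sum is O(E). Hence, for each pair φ, φ′,

μ{y_{φ⊕φ′} ≠ y_φ ⊕ y_{φ′}} ≈ 0.  (1)

We use the linearity test [14], [15]: the relative distance of any G: F₂^d → F₂ from the nearest linear function is at most Pr_{α,β}[G(α + β) ≠ G(α) + G(β)].

For each atom and each i, apply this to G(α) = y_{φ_{i,α}}, and let ⟨·, ξᵢ⟩ be a nearest linear function. Put e(α) = μ{y_{φ_{i,α}} ≠ ⟨α, ξᵢ⟩}. By (1), the average of e is O(E). Also by (1),

e(α) ≤ e(β) + e(α + β) + O(E).

Averaging over β gives e(α) = O(E) for every α. One more application of (1) finishes the proof. □

### C. The Database

Let d be largest such that 2|𝓕| ≤ m. It exists because |𝓕| = 2 when d = 0, and it satisfies 4^d = Ω(m). Put

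g = ⌈√(2N)/4^d⌉,  Z = {0, …, g − 1}².

Choose 2N distinct *types* (ξ, z) ∈ (F₂^d)⁴ × Z. Distribute the n objects among them so that each type has at least ⌊k/2⌋ ≥ k/3 objects.

Let 0 < γ ≤ 1/2 be a parameter fixed later, and set λ = 4g/γ and Λ = 20λ²/γ. Choose the unit of length so that δ ≤ γ/8.

Call the first |𝓕| times *left* and the remaining times *right*. Label each time t with a function f_t ∈ 𝓕, so that every function occurs on both sides. At time t, the *local coordinates* (X, Y) denote the point

- (tΛ + X, Y) if t is left;
- (tΛ − X, Y) if t is right.

An object of type (ξ, z) has local position z if f_t(ξ) = 1, and local position π = (−λ, 0) otherwise. This defines D.

Let K be the disk of radius 2g about the local origin. Every point of Z has depth at least 2 in K, where depth means distance from the boundary. For an atom, let z_t be its local position at time t. Let y_t = 1 if z_t ∈ K, and y_t = 0 otherwise.

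*Definition 3 (Test):* A *test* is a halfplane H = {z : u·z ≥ θ} such that u = (u₁, u₂) is a unit vector with u₁ ≥ γ, |θ| ≤ 2g, and the boundary of H is at distance at least γ from Z. The test is *trivial* if θ = −2g, in which case it contains K.

**Lemma 3 (Reading Two Times):** For a left time a, a right time b, and tests H, H′ with the same normal u,

μ{y_a = y_b = 1, z_a ∈ H, z_b ∈ H′} ≈ D{f_a = f_b = 1, z ∈ H ∩ H′}.

PROOF. Let θ and θ′ be the thresholds of the tests. Put

x_a = aΛ + θ/u₁,  x_b = bΛ − θ′/u₁,  r = (x_b − x_a)/(2u₁).

Let R have center (x_a, 0) + ru and radius r. In the local coordinates of time a, R lies in H and touches its boundary at the point (x_a, 0). The same holds for H′ at time b and the point (x_b, 0). Moreover r ≥ (Λ − λ)/2 ≥ 4λ²/γ.

*Intermediate times.* For a < t < b,

(tΛ − x_a)(x_b − tΛ) ≥ Λru₁/2.

The left side equals r² minus the squared distance from (tΛ, 0) to the center. So this point has depth at least Λγ/4 ≥ λ + 1 in R, and every position of D at time t has depth at least 1. If the window [a + 1, b − 1] is nonempty, its query with disk R is therefore stable and has answer n. Thus, outside mass O(E), the atoms are in R at all intermediate times.

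*End times.* A position P of D at time a is within 2λ of (x_a, 0). It is also at least γ from the boundary of H; for π this follows from u·π ≤ −4g. If P ∈ H, its squared distance from the center of R is at most

r² − 2rγ + 4λ² ≤ (r − γ/2)².

If P ∉ H, it has the same depth γ/2 in the reflection of R across the boundary of H. Let R′ be that reflection with its radius reduced by γ/4. Then R′ is disjoint from H.

The disks R and R′ are disjoint, give stable queries at time a, and together contain all positions of D at that time. The same is true of K and the unit disk about π, and the latter is disjoint from H. Hence, outside mass O(E), an atom lies in both unions. For such an atom, being in R at time a is equivalent to y_a = 1 and z_a ∈ H. The argument at time b is symmetric.

The same margins show that the query (R, [a, b]) is stable. Its answer on D is the right side of the claim. Its answer on μ differs from the left side by O(E). □

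### D. From Queries to Types

With trivial tests, Lemma 3 gives

μ{y_a = y_b = 1} ≈ D{f_a = f_b = 1}  (2)

for all left a and right b. In particular, at any time labeled by the constant 1, the bit equals 1 outside mass O(E). Pairing with such a time in (2) gives μ{y_t = 1} ≈ D{f_t = 1} for every t. Consequently, when f_a = f_b,

μ{y_a ≠ y_b} = μ{y_a = 1} + μ{y_b = 1} − 2μ{y_a = y_b = 1} ≈ 0.

The bits at the left times therefore satisfy the hypothesis of Lemma 2. Each atom receives a vector ξ, and the conclusion of that lemma also holds for the bits at right times.

We next give each atom a point z. Fix a right time o labeled 1. Put z = z_o if y_o = 1, and z = z* = (−1, 0) otherwise.

Given a test H, let H₀ be the trivial test with the same normal. Apply Lemma 3 to the times (a, o) with the pairs (H, H₀), (H₀, H) and (H, H). The three right sides are equal. So, among atoms with y_a = 1, the conditions z_a ∈ H and z ∈ H agree outside mass O(E). Lemma 3 for (a, b) and (H, H₀) now gives

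μ{y_a = y_b = 1, z ∈ H} ≈ D{f_a = f_b = 1, z ∈ H}.  (3)

By using times labeled 1, we may drop either or both of the bit conditions in (3).

For each vector ξ, define a signed measure ν_ξ on K. It is the mass distribution of z over the atoms assigned ξ, minus the mass distribution of z over the members of D carrying ξ.

Every linear form ⟨α, ξ⟩ on (F₂^d)⁴ equals f_a ⊕ f_b for some left a and right b whose labels are each a sum of two elementary parities. Expand (−1)^{y_a+y_b} = (1 − 2y_a)(1 − 2y_b), and apply (3) and Lemma 2. For every α and every test H, this gives

Σ_ξ (−1)^{⟨α,ξ⟩} ν_ξ(H) ≈ 0.

By Parseval's identity, the average of the squares of these sums over α is

Σ_ξ ν_ξ(H)² = O(E²).  (4)

*The case g = 1.* Take γ = 1/2. The 2N types have distinct vectors ξ, and at least N/2 of these vectors are assigned to no atom. Each of them contributes at least k²/9 to (4) for a trivial test. Thus

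E = Ω(k√N).  (5)

### E. Short Trajectories

For g > 1 we average (4) over halfplanes. The following is a form of Alexander's inequality [7]; we include a proof for completeness. Call a support point of a measure *isolated* if all other support points are at distance at least 1/2 from it.

**Lemma 4 (Isolated Mass):** Let ν be a finitely supported signed measure on K with total mass zero. Choose u uniformly on the half-circle u₁ > 0, and θ uniformly in [−2g, 2g]. Then H = {z : u·z ≥ θ} satisfies

𝔼 ν(H)² ≥ (c/g) Σ_{z isolated} ν(z)².

PROOF. The boundary of H separates z from z′ with probability |z − z′|/(2πg), where π now denotes the usual constant. Since the total mass is zero,

𝔼 ν(H)² = −(4πg)^{−1} Σ_{z,z′} ν(z)ν(z′)|z − z′|.

Let ψ be a smooth radial function supported in the unit disk, with ∫ψ² = 1. Put κ(z) = ∫ψ(x)ψ(x − z)dx. Then κ is radial, is at most 1, vanishes for |z| ≥ 2, and satisfies 1 − κ(z) = O(|z|²). By scaling,

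∫₀^∞ (1 − κ(z/r))dr = c₀|z|

for a constant 0 < c₀ < ∞. Using zero total mass again,

−c₀ Σ_{z,z′} ν(z)ν(z′)|z − z′| = ∫₀^∞ r^{−2} ∫ (Σ_z ν(z)ψ((x − z)/r))² dx dr.

For r < 1/4, the bump at an isolated point is disjoint from all other bumps. These values of r contribute at least (1/4)Σ_{z isolated} ν(z)², and the others contribute nonnegatively. □

Add mass at z* to each ν_ξ to obtain a measure ν′_ξ of total mass zero. By (4) for a trivial test, the squares of the added masses sum to O(E²). So (4) also holds for the measures ν′_ξ.

Say that an atom *spoils* a type (ξ, z) if it is assigned ξ and its point is at distance less than 1/2 from z. Each atom spoils at most one type, so at least N/2 types are unspoiled. Each unspoiled type gives an isolated point of ν′_ξ with absolute mass at least k/3.

The random halfplane of Lemma 4 fails to be a test with probability at most γ + g²·2γ/(4g) ≤ 2gγ. In that event we use the trivial bound Σ_ξ ν′_ξ(H)² = O(n²) = O(N²k²). Summing Lemma 4 over ξ gives

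cNk²/g ≤ O(E²) + O(gγN²k²).

Take γ = c′/(g²N) with c′ sufficiently small. Since g > 1, we have g = O(√N/m). Therefore

E = Ω(k√(N/g)) = Ω(k m^{1/2}N^{1/4}).

Together with (5), this proves the lower bound of Theorem 1.

## V. A NEARLY OPTIMAL ALGORITHM

Each Q₂ query selects a subset of the database. The *discrepancy* of a ±1 coloring of the database is the largest absolute sum of colors over these subsets. Our algorithm repeatedly halves the database using the following result.

**Proposition 1:** Every database of n trajectories with m ≥ 4 sampling times has a coloring of discrepancy at most

Φ(n) = C·min{m^{1/2}n^{1/4}, n^{1/2}}·log^{9/2}(mn).

We prove it in Sections V-A to V-C, writing L = log(mn). By appending points, we may assume that m is a power of two.

Only finitely many subsets are selected, and each can be realized by a disk with no sample point on its boundary. A small perturbation preserves all of them. We may therefore assume that the coordinates of the sample points are algebraically independent and that the query centers are generic. In particular:

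- no three sample points are collinear and no four are concyclic;
- at most three bisectors pass through any point;
- a nonzero polynomial of degree at most d vanishes at O(d²) sample points.

### A. Walls

In this section we write windows as (a, b] = {a + 1, …, b}. A trajectory stays in a disk during a window exactly when its farthest point from the center lies in the disk. We study where this farthest point changes.

Fix a trajectory τ and times s < t. For a window (a, b] containing both, let e_{st}(a, b) be the set of centers from which τ[s] and τ[t] are both farthest within that window. It is either empty or an edge of the window's farthest-point Voronoi diagram.

Cut e_{st}(s − 1, t) at the endpoints of all the edges e_{st}(a, b). We call the resulting open pieces *walls*. A wall lies on e_{st}(a, b) exactly when

p ≤ a < s and t ≤ b < q.  (6)

Here p is the last time before s with a strictly farther point, or 0 if there is none. Likewise, q is the first such time after t, or m + 1. The *label* (p, s, t, q) is constant along the wall.

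The *thickness* of the wall is min{s − p, q − t}. For a power of two v, its *v-signature* is (s, t, ⌈p/v⌉, ⌈q/v⌉).

**Lemma 5 (Counting Walls):** A trajectory has O(m²) walls. Its walls of thickness at least v have O(m²/v) distinct v-signatures.

PROOF. Call a window (a, b] *aligned* if v divides a and b. A wall of thickness at least v lies on an edge of some aligned window. By (6), the largest such window is

(v⌈p/v⌉, v⌈q/v⌉ − v].

So the signature is determined by s, t and the set of aligned windows whose edges contain the wall. Along a bisector, this set changes only at Voronoi vertices of aligned windows.

Divide time into blocks of length v. If a pair has an edge in an aligned window, it also has an edge in the diagram of the at most two blocks containing it. That diagram has O(v) edges. Hence O(v(m/v)²) = O(m²/v) pairs occur.

A vertex defined by times t₁ < t₂ < t₃ in an aligned window is also a vertex in the smallest aligned window containing t₁ and t₃. There it is one of at most two endpoints of the edge of (t₁, t₃). So there are O(m²/v) vertices.

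Each vertex cuts three bisectors. The relevant bisectors are thus cut into O(m²/v) pieces, each carrying at most one signature. For v = 1, every wall is one of these pieces. □

A *dyadic block* is a set (j2^i, (j + 1)2^i] ⊆ {1, …, m}. A wall is *active* for a pair (A, B) of dyadic blocks if A contains exactly one of p, s and B contains exactly one of t, q.

Writing A = (a₀, a₁] and B = (b₀, b₁], this is equivalent to the following: exactly one of a₀, a₁ lies in [p, s), and exactly one of b₀, b₁ lies in [t, q).

Lemma 5 alone would allow order m⁴ crossings between the walls of two trajectories. Few of them can involve walls that are active for the same pair.

**Lemma 6 (Counting Crossings):** Let M_{AB} be the number of walls, over all trajectories, that are active for (A, B). Let X_{AB} be the number of pairs of these walls whose closures meet. Then

Σ_{A,B} M_{AB} = O(nm²L²),  Σ_{A,B} X_{AB} = O(n²m²L³).

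PROOF. Fix the sizes of A and B; there are O(L²) choices. A wall is active for at most four pairs of these sizes, which gives the first bound.

Every point lies on at most six closed walls. Contacts at endpoints therefore contribute only O(Σ M_{AB}) to the second sum. It remains to show that two given trajectories, possibly equal, have O(m²L) crossing pairs of walls that are active for a common (A, B) of the fixed sizes.

Name such a pair w, w′ so that w is no thicker than w′. Let (p, s, t, q) be the label of w, and let v be the power of two for which its thickness lies in [v, 2v).

Enlarge A and B to dyadic blocks A* and B* of sizes max{|A|, v} and max{|B|, v}. Both walls remain active, because a block of size v cannot contain two times that differ by v or more.

Now fix the v-signature of w′. By Lemma 5 there are O(m²/v) choices. The signature determines the line containing w′, and leaves at most two choices for each of A* and B*.

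Suppose s − p < 2v; the case q − t < 2v is symmetric. One end of A* lies in [p, s), which leaves O(v) choices for s. One end b of B* lies in [t, q), which leaves two choices for b.

By (6), w lies on the boundary of the Voronoi cell of τ[s] in the window (s − 1, b]. This cell is convex, so the line of w′ crosses its boundary transversally at most twice. Each crossing point accounts for O(1) pairs of walls.

Each v thus contributes O(m²/v)·O(v) = O(m²) pairs, and there are O(L) values of v. □

### B. A Subspace Close to All Queries

We use two known results.

- **Cuttings [16].** Given M segments with X intersecting pairs, and Δ ≥ 1, the plane can be divided into O(1 + M/Δ + X/Δ²) possibly unbounded triangles, the interior of each meeting at most Δ segments.
- **Polynomial partitioning [17].** Given a finite planar set S and an integer d ≥ 1, there is a nonzero polynomial of degree at most d whose zero set divides the rest of the plane into O(d²) connected cells, each containing O(|S|/d²) points of S.

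We work inside a large box containing all query centers, and clip unbounded walls to it.

**Lemma 7 (Approximating Subspace):** For every power of two ρ ≤ n, there is a subspace V ⊆ ℝⁿ of dimension O(m²ρ²L⁴) such that the indicator vector of every Q₂ query is within Euclidean distance O(L³√(n/ρ)) of V.

PROOF. For a center x, let W(a, b; x) be the n × m array with a 1 at each trajectory's farthest point from x in (a, b], and zeros elsewhere. Let it be zero when a ≥ b. For any array h and disk R, define h[R] ∈ ℝⁿ by

h[R]ᵢ = Σ_t h_{it}·1[τᵢ[t] ∈ R].

A query with window (a, b] and disk R centered at x has indicator vector W(a, b; x)[R].

*Decomposing the window.* For A = (a₀, a₁] and B = (b₀, b₁], put

W_{AB}(x) = W(a₀, b₁; x) − W(a₁, b₁; x) − W(a₀, b₀; x) + W(a₁, b₀; x).

Partition (a, m] into O(L) dyadic blocks A, and (0, b] into O(L) dyadic blocks B. By telescoping, W(a, b; x) is the sum of the O(L²) arrays W_{AB}(x).

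By (6), W_{AB}(x) changes only when x crosses a wall that is active for (A, B). Each such change has ℓ₁ norm 2.

*Decomposing the center.* Write ρ = 2^J and Δ_j = n/2^j. For each (A, B) and 0 ≤ j ≤ J, take a cutting of the active walls with parameter Δ_j. There are O(m²) pairs (A, B). By Lemma 6, the cuttings at level j have O(m²L³4^j) triangles in total. Choose a generic representative point in each triangle.

Given x, let x_J represent its triangle at level J. Recursively, let x_{j−1} represent the triangle at level j − 1 that contains x_j. Then

W_{AB}(x) = h₀ + h₁ + … + h_J + h*,

where h₀ = W_{AB}(x₀), h_j = W_{AB}(x_j) − W_{AB}(x_{j−1}) for j ≥ 1, and h* = W_{AB}(x) − W_{AB}(x_J).

The array h_j depends only on the triangle of x_j. We have ‖h_j‖₁ ≤ 4Δ_j and ‖h*‖₁ ≤ 2Δ_J, and every row of these arrays has ℓ₁ norm at most 8. In particular, ‖h*[R]‖₂ = O(√Δ_J).

*Decomposing the disk.* For each possible h_j, apply polynomial partitioning with d = 2^{J−j} to the sample points in its support. Form one class for each cell and one for each point on the zero set. This gives O(d²) classes. For each class, add to the generators of V the vector of row sums of h_j restricted to that class.

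By Bézout's theorem, the boundary of R either lies in the zero set or meets it at most 2d times. So R splits O(d) classes, and these contain O(Δ_j/d) = O(Δ_J) points. Thus h_j[R] differs from a vector of V by a vector with O(Δ_J) nonzero entries, each of absolute value at most 8.

A query vector is therefore a sum of O(L³) terms, each within O(√Δ_J) of V. Finally,

dim V ≤ Σ_j O(m²L³4^j)·O(4^{J−j}) = O(m²L⁴ρ²). □

### C. Coloring

We use the partial coloring theorem of Lovett and Meka [18], in its limiting existential form. Let v_j ∈ ℝⁿ, χ₀ ∈ [−1, 1]ⁿ and c_j ≥ 0, with Σ_j exp(−c_j²/16) ≤ n/16. Then some χ ∈ [−1, 1]ⁿ has at least n/2 coordinates equal to ±1 and satisfies |⟨χ − χ₀, v_j⟩| ≤ c_j‖v_j‖₂ for all j.

PROOF OF PROPOSITION 1. If √n is a sufficiently large multiple of mL², apply Lemma 7 with ρ = Θ(√n/(mL²)), chosen so that dim V ≤ n/32. Otherwise take V = {0}. In both cases, every query vector has distance

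O(L⁴·min{m^{1/2}n^{1/4}, n^{1/2}})

from V.

Disks cut out O((mn)³) subsets of the sample points, so there are O(m²(mn)³) query vectors. Apply the partial coloring theorem with c_j = 0 for a basis of V, and with c_j = C√L for the components of the query vectors orthogonal to V. Half of the coordinates become integral, and each query sum changes by at most O(√L) times the distance above.

Start from χ₀ = 0, and repeat on the trajectories whose coordinates are still fractional. Round the last O(1) coordinates arbitrarily. The bounds for successive rounds decrease geometrically, and their sum is at most Φ(n). □

### D. Producing the Release

**Algorithm 1** Anonymization by halving

**Input:** D, k
**Output:** D′

1. S ← D; h ← ⌈log₂ k⌉.
2. Repeat h times: color S as in Proposition 1, and keep the smaller color class.
3. Let D′ contain 2^h copies of each member of S.
4. Bring the size of D′ up to n with copies of one member of S, or of one member of D if S is empty.

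After j rounds, S has at most n/2^j members, so Step 4 is well defined. Every released trajectory occurs at least k times. Hence D′ is a release for every δ ≥ 0.

If one round replaces S by S′, then |Q₂(S) − 2Q₂(S′)| is at most the discrepancy of the coloring. The error after Step 3 is therefore at most

Σ_{j<h} 2^j Φ(n/2^j) = O(kΦ(n/k)).

The sum is bounded by a convergent series because Φ(2^i x) = O(2^{i/2}(1 + i)^{9/2})Φ(x) for x ≥ 1.

A very large disk counts the whole database, so Step 4 adds no more trajectories than this error bound. It at most doubles the bound. This completes the proof of Theorem 1. □

For rational input, the query subsets can be listed in polynomial time. Bansal's randomized polynomial-time algorithm [19] colors any system of M sets on n elements within a factor O(log(Mn)) of its hereditary discrepancy. Since Proposition 1 applies to every sub-database, Algorithm 1 can be run in randomized polynomial time at the cost of one more logarithmic factor.

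## VI. COMPARING THE TWO RANGE QUERIES

### A. One-way Roads

PROOF OF THEOREM 2. Sort the positions at each sampling time. The position of each fixed rank is nondecreasing in time. Divide the ranks into consecutive groups of between k and 2k − 1, and let every member of a group follow the group's lowest rank. The result is a one-way release.

At each sampling time, the number of objects to the left of any threshold increases by between 0 and 2k − 2. This holds for both strict and weak inequalities.

If the query disk meets the road in [x, x′], then for any one-way database

Q₁ = #{τ : τ[a] ≤ x′} − #{τ : τ[b] < x}.

The error is therefore at most 2k − 2.

For the lower bound, m ≥ C√N gives g = 1 in Section IV. That database lies on the horizontal axis. With γ = 1/2 we have λ = 8 and Λ = 2560, and every step advances by between Λ − 2λ and Λ + 2λ. For δ > 0, choose units in which δ = 1/16. The claim now follows from (5). □

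On such roads, the ordering of the two queries observed in [1] holds in the worst case for the best possible releases.

### B. The Plane

In the plane, one disk can probe three different segments of a trajectory, and the ordering can be reversed.

PROOF OF THEOREM 3. Use ℓ = 6 and the smallest d with 64^d ≥ 2N. Write 𝓕 = {f₁, …, f_M}, so that M = O(N^{1/3}). Choose 2N distinct vectors ξ, and give each at least k/3 of the n objects. Choose units in which δ ≤ 1/8.

*The database.* An object with vector ξ crosses the rectangle [−30M, 30M] × [0, 40M(M + 1)] in three series of *passes*:

1. upward along x = −10j − 6f_j(ξ), for j = 1, …, M;
2. rightward along y = 40Mj + 6f_j(ξ), for j = 1, …, M;
3. upward along x = 10j + 6f_j(ξ), for j = M, …, 1.

Each pass takes one step. Between passes, the object follows the boundary of the rectangle for a fixed constant number of steps. It stands still at the end, so any m ≥ CN^{1/3} suffices.

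Let a release have err₁ = E ≤ n/5, and take μ from Lemma 1.

*Reading a pass.* A pass has two candidate segments, which are opposite sides of a rectangle of width 6. Query the unit disks about their endpoints at the start and end times of the pass. Also query the unit disk about the center of that rectangle during the pass. All these queries are stable, and the last has answer zero.

Outside mass O(E), an atom therefore starts and ends within distance 1 of candidate endpoints and avoids the central disk. The two endpoints belong to the same candidate, since otherwise the atom's midpoint would lie in the central disk. So the atom stays within distance 1 of one candidate. This defines its bit for the pass; for the exceptional atoms we set the bit to 0. Denote the bits in the three series by y_j, y′_j and y″_j.

*Reading three passes.* Given a, b, c ∈ {1, …, M}, let R be the disk whose leftmost abscissa is −10a − 3, whose highest ordinate is 40Mb + 3, and whose rightmost abscissa is 10c + 3. Take the window from the start of pass a of the first series to the end of pass c of the third.

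Each of the three selected passes enters R to depth 3 if its value is 0, and stays at distance 3 from R if its value is 1. The diameter of R is at most 20M + 6. All other motion in the window consequently stays at distance at least 3 from R.

Thus the query is stable. So are the queries for the two windows between the selected passes, and these have answer zero. Counting the atoms that miss R gives

μ{y_a = y′_b = y″_c = 1} ≈ D{f_a = f_b = f_c = 1}.

*Conclusion.* Passes labeled 1 give the corresponding estimates for one and two bits. As in Section IV-D, bits with the same label agree outside mass O(E), and Lemma 2 assigns a vector ξ to every atom.

Let ν(ξ) be the mass of the atoms assigned ξ minus the number of objects carrying ξ. Every linear form on (F₂^d)⁶ is a sum of three functions of the form φ ⊕ φ′. Expanding (1 − 2y_a)(1 − 2y′_b)(1 − 2y″_c) therefore gives

Σ_ξ (−1)^{⟨α,ξ⟩} ν(ξ) ≈ 0 for every α.

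Parseval's identity yields Σ_ξ ν(ξ)² = O(E²). At least N/2 of the chosen vectors are assigned to no atom, and each contributes at least k²/9. Hence E = Ω(k√N) = Ω(√(nk)). □

For m = ⌈CN^{1/3}⌉, Theorem 3 gives E₁ = Ω(kN^{1/2}), whereas Theorem 1 gives E₂ = O(kN^{5/12} log^{9/2} N).

## VII. CONCLUSIONS

We have determined, up to a polylogarithmic factor, the smallest worst-case additive error with which a (k, δ)-anonymous release can answer *definitely always inside* queries. Copying a random sample is nearly optimal once m reaches order √(n/k). When m is polynomially smaller, a carefully chosen sample is polynomially better. Neither space translation nor the slack δ improves the worst-case bound by more than a polylogarithmic factor.

Several questions remain. We have not determined E₁ for all m, and our windows start and end at sampling times. For m below order √(n/k), our hard databases have steps longer than δ by a factor polynomial in n/k, so a speed limit comparable to δ might allow smaller error in that range. Finally, Algorithm 1 does not control how far individual objects are moved. It would be interesting to know whether nearly optimal query error can be combined with small translation distortion.
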